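# Beyond Worst-Case Densities: $2d+1$ Kernel Principal Components Embed a $d$-Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel PCA and diffusion maps represent data by a few eigenfunctions of a kernel operator. Bates (2014) and Portegies (2016) bounded the number of eigenfunctions needed to embed a manifold in the zero-bandwidth limit. Their bounds depend on curvature, volume and injectivity radius, and no bound in terms of dimension alone holds for all distributions. We prove such a bound for almost all distributions, with the kernel and the support held fixed. For every Lipschitz, strictly positive definite kernel on a compact connected manifold of dimension $d\ge2$, and almost every sampling density, any $2d+1$ kernel principal components separate all points. For positive kernels, the same holds for diffusion maps. The result extends to singular and fractal supports. For smooth nondegenerate kernels, the map learned from a large finite sample is bi-Lipschitz on the whole manifold. The number $2d+1$ is optimal. The proof adds point masses with complex weights to the distribution and counts how many are needed at each scale of the spectrum.

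## 1 Introduction

Spectral methods learn a representation by diagonalizing an operator built from a similarity kernel and the data distribution. Kernel PCA uses a covariance operator, while Laplacian eigenmaps and diffusion maps use a Markov operator (Schölkopf et al., 1998; Belkin and Niyogi, 2003; Coifman and Lafon, 2006). Each keeps finitely many eigenfunctions.

How many must be kept so that distinct inputs have distinct representations? A generic smooth map embeds a compact $d$-manifold in $\mathbb R^{2d+1}$ (Whitney, 1936). Eigenfunctions, however, cannot be perturbed one at a time. Once the kernel is chosen, a single scalar density determines all of them.

Known results point to a much larger number. On stretched flat tori, arbitrarily many leading Laplacian eigenfunctions are needed (Bates, 2014). Chen and Meilă (2019) note that even the size of a well-chosen subset may depend on the injectivity radius and aspect ratio, and they leave self-crossings to future work. Gilbert and O'Neill (2024) contrast the lack of a dimension-only bound for diffusion maps with the bound $2d+1$ for Gaussian-process embeddings.

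We show that distributions requiring more than $2d+1$ components are exceptional. An arbitrarily small random reweighting of the data removes all collisions with probability one.

We prove the following.

- For almost every density, any $2d+1$ components are injective, and any $d+1$ identify almost every point. On general supports, Hausdorff dimension replaces $d$.
- For smooth nondegenerate kernels, $2d$ components give an immersion and $2d+1$ give an embedding. The embedding persists under sampling, with exponentially small failure probability.
- In every dimension $d\ge2$, the first $2d$ components can fail on an open set of densities.

## 2 Related Work

**Positioning.** We study the operator to which these algorithms converge when the sample grows and the kernel stays fixed (von Luxburg et al., 2008; Rosasco et al., 2010). To our knowledge, no published result bounds its generic embedding dimension in terms of $d$ alone, even for the Gaussian kernel.

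**Embeddings by eigenfunctions.** Bérard et al. (1994) embed a closed manifold using its full Laplace spectrum. Bates (2014) and Portegies (2016) truncate this embedding uniformly over classes of bounded geometry. Their results hold for every member of the class, and Portegies also controls distortion. Ours excludes a null set of densities and requires no geometric bounds.

**Generic embeddings.** Thresholds of Whitney type are known for linear projections (Mañé, 1981), delay coordinates (Takens, 1981; Sauer et al., 1991) and independent Gaussian fields (Adler et al., 2018). Barański et al. (2020) halve the delay threshold when a null set of points may be ignored. Our final parameter count follows this literature. The new step is the codimension estimate that makes the count valid for principal components.

**Generic spectra.** Uhlenbeck (1976), and recently Agrachev et al. (2026), study generic properties of eigenfunctions of elliptic differential operators. Our kernels need not come from a differential equation, and our supports need not be manifolds.

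**Inverse eigenvalue problems and controllability.** Prescribing eigenvalues through complex weights is the multiplicative inverse eigenvalue problem (Friedland, 1977). We use two further classical ideas. A variety of dimension $e$ has $e$ coordinates that can be sent to unrelated scales (Bergman, 1971). Shortest paths give lower bounds on Krylov subspaces, as in network controllability (Zhang et al., 2014).

## 3 The Data and the Learner

### 3.1 The Data

Let $K$ be an infinite compact metric space and $\rho_0$ a probability measure with support $K$. For $w\in C(K)$, put $\rho_w=e^w\rho_0$. Normalizing this measure changes none of the eigenvectors below.

**Assumption 3.1 (Kernel).**

1. **Strict positivity.** The kernel $k:K\times K\to\mathbb R$ is continuous and symmetric, and its Gram matrices at distinct points are positive definite.
2. **No finite-rank cut.** There is no partition $K=K_0\sqcup K_1\sqcup K_2$ with $K_0$ finite, $K_1,K_2$ nonempty and open, and $k$ of finite rank on $K_1\times K_2$.

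The second condition implies that $K$ has no isolated points. It holds for **every** kernel if no finite set disconnects $K$. This covers connected manifolds of dimension at least two, with or without boundary, and fractals such as the Sierpiński carpet.

It also holds if $k$ is real analytic on a connected analytic manifold of positive dimension in which $K$ is the closure of an open set. Indeed, minors that vanish on a product of open sets then vanish identically, contrary to the first condition. This second case includes curves and disconnected supports.

**Definition 3.2 (Almost every density).** Consider random fields
$$W=w_0+\sum_{j\ge1}\xi_jh_j,$$
where $w_0\in C(K)$, the $h_j$ span a dense subspace of $C(K)$, the $\xi_j$ are independent real variables with Lebesgue densities, and the series converges almost surely in $C(K)$. A property holds *for almost every $w$* if it has probability one for every such field.

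This includes every Gaussian law with full support on $C(K)$. Such a property holds on a dense set, since $w_0$ is arbitrary and the series can be scaled down.

### 3.2 The Learner

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Write $k_z=k(\cdot,z)$ and $(a\otimes b)f=\langle b,f\rangle a$. For a finite positive measure $\rho$, let
$$C_\rho=\int k_z\otimes k_z\,d\rho(z).$$
Each learner diagonalizes a positive operator $S$ on $\mathcal H$. We list its unit eigenvectors $f_i$ with positive eigenvalues $\lambda_i$ in decreasing order of eigenvalue.

1. **Uncentered kernel PCA.** Here $S=C_\rho$, and the coordinates are $f_1,f_2,\dots$.
2. **Kernel PCA.** Here $S=C_\rho-m\otimes m/\rho(K)$, where $m=\int k_z\,d\rho$. The coordinates are again $f_1,f_2,\dots$.
3. **Diffusion maps.** Assume $k>0$ and fix $\alpha\in[0,1]$. Put
$$q=\int k_z\,d\rho,\qquad \tilde\rho=q^{-\alpha}\rho,\qquad \tilde q=\int k_z\,d\tilde\rho,\qquad \sigma=\tilde\rho/\tilde q .$$
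Here $S=C_\sigma$. Its top eigenvector is $f_0\propto\tilde q$, and the coordinates are $f_1/f_0,f_2/f_0,\dots$.

In the third case, the coordinates are eigenfunctions of the usual Markov operator $g\mapsto\tilde q^{-1}\int k_z\,g(z)\,d\tilde\rho(z)$. The choice $\alpha=0$ gives Laplacian eigenmaps.

For a finite set $I$ of positive integers, $\Phi_I:K\to\mathbb R^I$ collects the corresponding coordinates. When $\rho$ is an empirical measure, this is the algorithm's output with its standard out-of-sample extension, up to shifts and scalings of the coordinates.

Finally, let $\mathcal H_*$ be the closed span of the differences $k_x-k_y$ for the second learner, and let $\mathcal H_*=\mathcal H$ for the others.

## 4 Main Results

We ask when $\Phi_I$ separates points, whether this survives sampling, and whether fewer coordinates could suffice. Throughout, Assumption 3.1 holds, one learner is fixed, and $\rho=\rho_w$.

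In kernel PCA, two points collide when $v=k_x-k_y$ is orthogonal to the $N$ selected eigenvectors. For fixed $v$, these are $N$ equations on the density. The main task is to show that their solution set has codimension $N$.

Suppose its codimension is $r$, and that $e$ of the selected eigenvalues vary independently on it. Then $r+e$ adjustable point masses can restore both the eigenvalues and the orthogonality after a small change of the measure. With complex weights, this remains true after arbitrary changes, and when the eigenvalues are spread over at least $e$ widely separated scales. Each mass is active at only one scale, and we show that a scale carrying $n$ eigenvalues needs $n+1$ masses. Hence $r+e\ge N+e$. Complete proofs are in Appendices A–C.

**The general principle.** Principal subspaces avoid small sets of directions, as random subspaces do.

**Theorem 4.1 (Avoidance).** *Let $\mathcal V\subset\mathcal H_*\setminus\{0\}$. Suppose that, as a subset of $C(K)$ with the supremum norm, $\mathcal V$ is $\sigma$-compact and has Hausdorff dimension less than the integer $N$. For almost every $w$, all positive eigenvalues of $S$ are simple, and every $v\in\mathcal V$ is orthogonal to fewer than $N$ of the $f_i$.*

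**Separating points.** Applying this to differences of features gives the embedding dimension.

**Theorem 4.2 (Injectivity).** *Let $k$ be Lipschitz. For almost every $w$, the following hold simultaneously for all $I$.*

1. *If $|I|>\dim_H(K\times K)$, then $\Phi_I$ is injective.*
2. *If $|I|>\dim_H K$, then $\Phi_I^{-1}(\Phi_I(x))=\{x\}$ for $\rho_0$-almost every $x$.*

On a $d$-manifold, the two thresholds are $2d+1$ and $d+1$. The theorem covers Gaussian, Laplace and inverse multiquadric kernels at every bandwidth. It applies in particular to the leading components, so injectivity requires no selection step.

**Smoothness and sampling.** Differentiating the features gives a property that is stable under estimation.

**Theorem 4.3 (Embedding from finite samples).** *Let $K$ be a compact connected Riemannian $d$-manifold, possibly with boundary. Suppose that $k$ is $C^2$, and that $k_x$ and $\partial_\eta k_x$ are linearly independent for every nonzero tangent vector $\eta$ at every $x$. For almost every $w$, the map $\Phi_I$ is an immersion whenever $|I|\ge2d$, and a $C^1$ embedding whenever $|I|\ge2d+1$.*

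*For such a $w$ and $|I|\ge2d+1$, let $\widehat\Phi_I$ be learned from $n$ independent samples of $\rho_w/\rho_w(K)$. There are $c,C>0$, independent of $n$, such that with probability at least $1-Ce^{-cn}$,*
$$c\operatorname{dist}(x,y)\le\|\widehat\Phi_I(x)-\widehat\Phi_I(y)\|\le C\operatorname{dist}(x,y)\qquad\text{for all }x,y\in K.$$
*The same holds for samples of $\rho_0$ carrying weights $e^w$.*

A Gaussian kernel meets the independence condition on every submanifold of Euclidean space, because $k_x$ and $\partial_\eta k_x$ are nonzero and orthogonal.

**A matching obstruction.** The threshold $2d+1$ cannot be lowered.

**Theorem 4.4 (Optimality).** *Fix a Gaussian kernel on $\mathbb R^{2d+1}$, with $d\ge2$. Every closed connected $d$-manifold has an embedded copy $K\subset\mathbb R^{2d+1}$ such that, with $\rho_0$ its normalized volume, $\Phi_{\{1,\dots,2d\}}$ is not injective for a nonempty open set of $w$.*

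The upper bound also applies to self-supervised objectives through their known spectral description (Balestriero and LeCun, 2022).

**Corollary 4.5 (Alignment with whitening).** *Let $k>0$ be Lipschitz, and draw pairs $(X,X')$ with law proportional to $k(x,y)\rho_w(dx)\rho_w(dy)$. Let $N>\dim_H(K\times K)$. For almost every $w$, every minimizer of $\mathbb E\|g(X)-g(X')\|^2$ among centered maps $g:K\to\mathbb R^N$ with identity covariance agrees almost everywhere with a topological embedding of $K$.*

## 5 Why the Density Matters

"Almost every" cannot be replaced by "every." Take a Gaussian kernel and the uniform measure on $\mathbb S^1(1)\times\mathbb S^1(\varepsilon)\subset\mathbb R^4$. The kernel operator is a tensor product, and the eigenvalues of the nonconstant modes of the short circle tend to zero with $\varepsilon$. For each $N$ and small enough $\varepsilon$, the first $N$ components therefore collapse that circle.

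The learner can remove this failure without knowing the geometry. It draws one Gaussian field $W$ with full support and weights the data by $e^{\delta W}$, for any $\delta>0$. Five components then embed the torus with probability one.

The example also shows a limit of the result. As $\delta\to0$, the leading eigenspaces approach the collapsed ones. The constants in Theorem 4.3 therefore cannot be uniform in the density, and coordinate selection remains useful for reducing distortion.

Some condition on cuts is needed as well. If $k$ vanishes between two parts of $K$, infinitely many eigenfunctions of $C_\rho$ vanish on an entire part.

## 6 Conclusion

For almost every density, kernel PCA and diffusion maps attain Whitney's generic dimension $2d+1$, and this number is optimal. The bound does not depend on bandwidth, curvature or aspect ratio. We do not estimate the distortion after a reweighting of a given size, which is a natural next question.

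## Appendix A. Zeros of Holomorphic Maps

We use the following standard facts in finite dimension (Chirka, 1989; Mumford, 1976).

- A compact analytic subset of an open set in $\mathbb C^r$ is finite. Thus a holomorphic map with no zero on the boundary of a ball has only isolated zeros inside.
- The image of an analytic set under a proper holomorphic map is analytic (Remmert).
- Taking the preimage under a holomorphic map between manifolds does not increase local codimension.
- The tangent cone of an analytic set is an algebraic cone of the same local dimension.
- Projection along a product of projective lines preserves Zariski closed sets (elimination). Coordinate projections preserve constructible sets (Chevalley).

Let $F$ be a holomorphic map from an open set in a complex Banach space to $\mathbb C^N$. We say that a zero $x_0$ has **full codimension** if there is a holomorphic germ $\gamma$ on $(\mathbb C^N,0)$, with $\gamma(0)=x_0$, such that $0$ is an isolated zero of $F\circ\gamma$.

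**Lemma A.1 (Linear slices).** *Let $x_0$ have full codimension, and let $h_1,h_2,\dots$ have dense complex span. There are real linear combinations $g_1,\dots,g_N$ of the $h_j$ such that $t\mapsto F(x_0+\sum_a t_ag_a)$ has an isolated zero at $0\in\mathbb C^N$.*

*Proof.* Choose a small ball on which the Taylor series of $\gamma$ converges uniformly, and on whose boundary $F\circ\gamma$ has no zero. Truncate the series and approximate its nonconstant coefficients. This gives a polynomial map $\tilde\gamma$ into $x_0+E$, where $E=\operatorname{span}_{\mathbb C}(h_1,\dots,h_n)$, such that $\tilde\gamma(0)=x_0$ and $F\circ\tilde\gamma$ has no zero on the boundary. Its zero at $0$ is therefore isolated.

It follows that $F^{-1}(0)\cap(x_0+E)$ has codimension at least $N$ at $x_0$, and so does its tangent cone. The tuples in $E^N$ whose nontrivial linear combinations all avoid this cone form a nonempty Zariski open set. That set contains a tuple of real combinations of the $h_j$. Such a tuple gives an isolated zero. ∎

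The next lemma uses a desingularization argument familiar from Wilkie (1996).

**Lemma A.2 (Countably many graphs).** *Let $\mathcal Y$ be a separable complex Banach space, and let $G$ be a holomorphic map from an open subset of $\mathcal Y\times\mathbb C^r$ to $\mathbb C^N$. The pairs $(y,t)$ for which $t$ is an isolated zero of $G(y,\cdot)$ lie on countably many graphs $t=\theta(y)$ in the domain of $G$, with each $\theta$ holomorphic on an open subset of $\mathcal Y$.*

*Proof.* Let $\mathcal F$ be the countable ring generated by the components of $G$ and all their $t$-derivatives. Fix a pair as in the statement. Choose $\varphi_1,\dots,\varphi_j\in\mathcal F$ that vanish there and have independent $t$-differentials, with $j$ maximal.

Suppose $j<r$. After renumbering, their Jacobian in $t_1,\dots,t_j$ is invertible. With $y$ and $t_{j+2},\dots,t_r$ fixed, they define a smooth curve. The vector field
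$$X\varphi=\det\frac{\partial(\varphi_1,\dots,\varphi_j,\varphi)}{\partial(t_1,\dots,t_{j+1})}$$
is nonzero at the point, annihilates each $\varphi_a$, is tangent to the curve, and preserves $\mathcal F$. Since the zero is isolated, some $G_i$ vanishes along the curve to a finite order $o\ge1$. Then $X^{o-1}G_i$ vanishes at the point and $X^oG_i$ does not. Adding $X^{o-1}G_i$ to the list contradicts maximality.

So each pair is a nondegenerate zero of one of countably many $r$-tuples from $\mathcal F$. The implicit function theorem and separability finish the proof. ∎

## Appendix B. The Codimension of Orthogonality

### B.1 A common form for the three learners

For the first and third learners, put $\mathcal E=\mathcal H$, $\kappa_z=k_z$ and $J=\mathrm{Id}$. For the second, put $\mathcal E=\mathcal H\oplus\mathbb R$ and $\kappa_z=(k_z,1)$, and let $J$ project onto $\mathcal H$. In all cases, the $\kappa_z$ are linearly independent and $\mathcal H_*$ lies in their closed span.

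We complexify and extend the inner product **bilinearly**. Let $E_z=\kappa_z\otimes\kappa_z$, and let $\mathcal B$ be the closed complex span of the $E_z$ in trace norm. Put $A_\sigma=\int E_z\,d\sigma$, where $\sigma=\rho$ for the two PCA learners.

An eigenpair $(\lambda,f)$ of $S$ with $\lambda>0$ gives a solution of
$$(J-\mu A)\phi=0,\qquad \mu=1/\lambda,\qquad J\phi=f,\tag{1}$$
at $A=A_\sigma$. For the second learner, write $A=\begin{pmatrix}C&m\\m^\top&\beta\end{pmatrix}$. Then $S=C-m\otimes m/\beta$ and $\phi=(f,-\langle m,f\rangle/\beta)$.

If $\lambda$ is simple, perturbation theory for $S$ (Kato, 1976) extends $\mu$ and $\phi$ to holomorphic solutions of (1) for $A$ near $A_\sigma$ in $\mathcal B$.

**Proposition B.1.** *Let $v\in\mathcal H_*\setminus\{0\}$ be orthogonal to the eigenvectors of $N$ distinct simple positive eigenvalues of $S$. Denote the corresponding extensions by $(\mu_i,\phi_i)$, $1\le i\le N$. Then $A_\sigma$ is a zero of full codimension of*
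$$F(A)=\big(\langle v,\phi_i(A)\rangle\big)_{i\le N}.$$

### B.2 Finite and infinite point masses

The Fredholm determinant $\det(J-A)$ is entire in the trace-class operator $A$, and is affine along rank-one directions (Simon, 2005). Let $\Pi$ project onto the orthogonal complement of a real vector $a\ne0$. Cofactor expansion gives
$$\frac{d}{d\tau}\det(J-A-\tau\,a\otimes a)=-\|a\|^2\det\nolimits_{a^\perp}\big(\Pi(J-A)\Pi\big).\tag{2}$$

In the rest of this subsection and the next two, we take $J=\mathrm{Id}$ and allow more general features. A **system** is a triple $(\kappa,v,R)$ with these properties:

- $\kappa$ is a continuous map from $K$ to a real Hilbert space, and the kernel $\langle\kappa_x,\kappa_y\rangle-k(x,y)$ has finite rank;
- $v$ lies in the closed span of the $\kappa_z$;
- $R\subset K$ is finite, and the family consisting of $v$ and the $\kappa_z$ with $z\notin R$ is linearly independent.

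For complex weights $t$ on a finite set $X\subset K\setminus R$, define
$$A_t=\sum_{z\in X}t_zE_z,\qquad p_t(\zeta)=\det(\mathrm{Id}-\zeta A_t),\qquad u_t(\zeta)=p_t(\zeta)(\mathrm{Id}-\zeta A_t)^{-1}v,$$
and write $Q_t=(p_t,u_t)$. Since $A_t$ is symmetric,
$$\det(\mathrm{Id}-\zeta A_t-f\otimes v)=p_t(\zeta)-\langle u_t(\zeta),f\rangle\qquad\text{for every }f.\tag{3}$$
Thus $Q_t(\zeta)$ is affine in each $\zeta t_z$. It is a polynomial in $\zeta$ with values in a finite-dimensional space, and its degree is at most the number of nonzero weights. A scalar polynomial *divides* $Q_t$ if it divides every component.

Homogenizing in each weight defines $Q_t$, up to a nonzero scalar, for $t\in(\mathbb P^1)^X$. With suitable representatives it is continuous in $t$, and $Q_{st}(\zeta)=Q_t(s\zeta)$ for $s\ne0$.

Suppose $t_z=\infty$ exactly for $z\in H$. Let $\Pi_H$ project onto $\{\kappa_z:z\in H\}^\perp$. Then $(\Pi_H\kappa,\Pi_Hv,R\cup H)$ is again a system, and we denote its polynomial by $Q^H$. Repeated application of (2) to (3) gives
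$$Q_t(\zeta)=c\,\zeta^{|H|}\,Q^H_{t|_{X\setminus H}}(\zeta),\qquad c\ne0.\tag{4}$$
In particular, $p_t$ is never the zero polynomial. Its number of nonzero roots, counted with multiplicity, is at most the number of weights in $\mathbb C^*=\mathbb C\setminus\{0\}$.

### B.3 One scale

**Lemma B.2.** *Fix a system and a monic polynomial $\pi$ of degree $n\ge1$ with $\pi(0)\ne0$. Let $B\subset K\setminus R$ have at most $n$ points. There are finitely supported complex weights $V$ on $K\setminus(R\cup B)$ such that $\pi$ does not divide $Q_{(V,t)}$ for any $t\in(\mathbb P^1)^B$.*

*Proof.* If $|B|<n$, take $V=0$ and count nonzero roots. Assume $|B|=n$.

Join $x,y\in K'=K\setminus(R\cup B)$ when $\langle\kappa_x,\kappa_y\rangle\ne0$. The components of this graph are open, by continuity. If there were several, they would give a finite-rank cut of $k$. So the graph is connected.

Since $K'$ is dense in $K$, neither $v$ nor any $\kappa_b$ with $b\in B$ is orthogonal to all features from $K'$. Hence there is a chain
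$$y_0=v,\quad y_1=\kappa_{z_1},\ \dots,\ y_\ell=\kappa_{z_\ell},\quad y_{\ell+1}=\kappa_b,$$
with $z_j\in K'$, $b\in B$, and consecutive terms not orthogonal. Choose $\ell\ge0$ minimal. Then the $z_j$ are distinct, nonconsecutive terms are orthogonal, and $y_j\perp\kappa_{b'}$ for all $j<\ell$ and $b'\in B$.

Let $V_\varepsilon$ put weight $\varepsilon$ on each $z_j$. Suppose that for every $\varepsilon>0$, $\pi$ divides $Q_{(V_\varepsilon,t^\varepsilon)}$ for some $t^\varepsilon$. Along a sequence $\varepsilon\to0$ we have $t^\varepsilon\to t^0$, and $\pi$ divides $p_{t^0}$. The root count forces $t^0\in(\mathbb C^*)^B$. We may therefore fix $\varepsilon>0$ with $t^\varepsilon\in(\mathbb C^*)^B$. Write $A,p,u$ for the objects with weights $(V_\varepsilon,t^\varepsilon)$.

By induction, for $1\le j\le\ell$ the vector $A^jv$ is a combination of $y_1,\dots,y_j$ with nonzero coefficient on $y_j$. The coefficient of $\kappa_b$ in $A^{\ell+1}v$ is $t_b^\varepsilon\langle\kappa_b,A^\ell v\rangle\ne0$. So the $\ell+2$ vectors $v,Av,\dots,A^{\ell+1}v$ are linearly independent.

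On the other hand, $u/\pi$ is a polynomial of degree at most $\ell$, and near $\zeta=0$,
$$\sum_{j\ge0}\zeta^jA^jv=\frac{(u/\pi)(\zeta)}{(p/\pi)(\zeta)}.$$
Every $A^jv$ therefore lies in the span of the $\ell+1$ coefficients of $u/\pi$. This is a contradiction. ∎

### B.4 Several scales

**Lemma B.3.** *Fix a system and a finite set $B\subset K\setminus R$. Let $\Lambda$ be the set of $\mu\in\mathbb C^N$ with distinct nonzero entries that have the following property: for all finitely supported complex weights $V$ on $K\setminus(R\cup B)$, some $t\in(\mathbb P^1)^B$ satisfies*
$$Q_{(V,t)}(\mu_i)=0\qquad(1\le i\le N).$$
*If $\Lambda$ contains a nonempty complex manifold of dimension $e$, then $|B|\ge N+e$.*

*Proof.* **Separating the scales.** By elimination, $\Lambda$ is Zariski closed among tuples with distinct nonzero entries. Its projection onto some $e$ coordinates has nonempty interior. This projection is constructible, hence dense. We can thus choose a sequence $\mu^{(n)}\in\Lambda$ along which every ratio of two of these $e$ coordinates tends to $0$ or $\infty$.

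Pass to a subsequence on which all coordinate ratios converge in $\mathbb P^1$. The indices split into classes $I_1,\dots,I_M$, with $M\ge e$, and there are nonzero scales $s_j^{(n)}$ such that
$$s_j^{(n)}/s_{j+1}^{(n)}\to0,\qquad \mu_i^{(n)}/s_j^{(n)}\to\nu_i\in\mathbb C^*\quad(i\in I_j).$$
Put $\pi_j(\zeta)=\prod_{i\in I_j}(\zeta-\nu_i)$.

**Choosing the fixed weights.** We successively choose weights $V_j$ with disjoint finite supports $T_j\subset K\setminus(R\cup B)$. Writing $T_{<j}=\bigcup_{l<j}T_l$, we require:

> $(\ast)$ For all disjoint $B',B''\subset B$ with $|B'|\le|I_j|$, and all $t\in(\mathbb P^1)^{B'}$, the polynomial $\pi_j$ does not divide $Q^{T_{<j}\cup B''}_{(V_j,t)}$.

For one pair $(B',B'')$, such weights come from Lemma B.2, applied to the projected system with excluded set $R\cup T_{<j}\cup(B\setminus B')$. Let $T$ be the union of their supports over the finitely many pairs. For each pair, the suitable weights form a nonempty subset of $\mathbb C^T$, which is Zariski open by elimination. Choose $V_j$ in the intersection of these sets.

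**Counting the adjustable weights.** Apply the definition of $\Lambda$ to $\mu^{(n)}$ and $V^{(n)}=\sum_jV_j/s_j^{(n)}$, obtaining $t^{(n)}$. Pass to a subsequence on which every $s_j^{(n)}t_b^{(n)}$ converges in $\mathbb P^1$. Let $B_j'$ be the set of $b$ for which this limit is in $\mathbb C^*$, and $B_j''$ the set for which it is $\infty$. The sets $B_1',\dots,B_M'$ are disjoint, because the scales separate.

Since the entries of $\mu^{(n)}$ are distinct,
$$\prod_{i\in I_j}\big(\zeta-\mu_i^{(n)}/s_j^{(n)}\big)\quad\text{divides}\quad Q_{s_j^{(n)}(V^{(n)},\,t^{(n)})}(\zeta).$$
Divisibility by monic polynomials of fixed degree passes to limits. The limiting weights are infinite on $T_{<j}\cup B_j''$, equal to $V_j$ on $T_j$, finite and nonzero on $B_j'$, and zero elsewhere.

By (4) and $\pi_j(0)\ne0$, the polynomial $\pi_j$ divides $Q^{T_{<j}\cup B_j''}_{(V_j,t)}$ for some weights $t$ on $B_j'$. Property $(\ast)$ forces $|B_j'|\ge|I_j|+1$. Summing over $j$ gives $|B|\ge N+M\ge N+e$. ∎

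### B.5 Proof of Proposition B.1

Write $A_0=A_\sigma$ and $Z=F^{-1}(0)$, and suppose that the conclusion fails. Choose a complex subspace $E\subset\mathcal B$ of maximal dimension $r$ such that $A_0$ is isolated in $Z\cap(A_0+E)$. Then $r<N$.

**Step 1: $Z$ contains a manifold of codimension $r$.** Choose a small $\delta>0$ and an open ball $U$ around $A_0$ such that $F(A+t)\ne0$ whenever $A\in U$, $t\in E$ and $\|t\|=\delta$.

Fix $A\in U$. Consider the solutions of
$$F\big(A_0+s(A-A_0)+t\big)=0,\qquad t\in E,\quad\|t\|<\delta,$$
with $s$ in a disc of radius slightly greater than one. They project properly to the disc, so their image is discrete or is the whole disc.

The solution $(0,0)$ is isolated in the fiber $s=0$. It is not isolated among all solutions. This follows from maximality of $r$ if $A-A_0\notin E$, and from taking $t=-s(A-A_0)$ otherwise. The image therefore accumulates at $0$, and so contains $s=1$.

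Thus $t\mapsto F(A+t)$ has a zero in the $\delta$-ball for every $A\in U$, and that zero is isolated. By Lemma A.2 and Baire's theorem, a single holomorphic map $\theta$ into $E$ satisfies $F(A+\theta(A))=0$ on a nonempty open set. Restricting $A$ to a translate of a closed complement of $E$ gives a complex submanifold $Y\subset Z$ of codimension $r$.

**Step 2: finitely many masses restore the equations.** Let $e$ be the maximal rank of $\mu=(\mu_1,\dots,\mu_N)$ on $Y$. After shrinking $Y$ around a point of maximal rank, $\mu$ is a submersion onto an $e$-dimensional manifold $\Lambda_0$ of tuples with distinct nonzero entries. Its fibers have codimension $r+e$ in $\mathcal B$.

If $v$ is a finite combination of features, let $R$ be the support of that unique combination. Otherwise let $R=\varnothing$. Then $(\kappa,v,R)$ is a system.

The $E_z$ with $z\notin R$ have dense span in $\mathcal B$. So there is a set $B\subset K\setminus R$ with $|B|=r+e$ such that the $E_b$ span a complement to the tangent space of a fiber at some point. The map
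$$Y\times\mathbb C^B\to\Lambda_0\times\mathcal B,\qquad(y,t)\mapsto(\mu(y),\,y-A_t)$$
is locally invertible there.

For $y\in Z$, the vector $\phi_i(y)$ lies in the kernel of $J-\mu_i(y)y-f\otimes v$ for every $f$. After shrinking $\Lambda_0$, it follows that for each $\mu\in\Lambda_0$ and all $A$ in a nonempty open set, some $t\in\mathbb C^B$ solves
$$\det\big(J-\mu_i(A+A_t)-f\otimes v\big)=0\qquad\text{for all }i\text{ and all }f\in\mathcal E.\tag{5}$$

**Step 3: continuation.** Fix $\mu\in\Lambda_0$ and homogenize (5) in each $t_b$. For any finite subfamily of these equations, solvability in $(\mathbb P^1)^B$ is a Zariski closed condition on the coefficients. The coefficients are entire functions of $A$. The condition holds on an open set, so it holds for all $A\in\mathcal B$. By compactness of $(\mathbb P^1)^B$, the whole family has a solution for every $A\in\mathcal B$.

**Step 4: the count.** If $J=\mathrm{Id}$, take $A=A_V$. By (3), $\Lambda_0\subset\Lambda$. Lemma B.3 gives $r+e\ge N+e$, contradicting $r<N$.

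For the centered learner, pick $z_0\notin R\cup B$ and let $\Pi$ project onto $\kappa_{z_0}^\perp$. The last coordinate of $\kappa_{z_0}$ is nonzero, so $\Pi J\Pi$ is positive and invertible on this subspace. Put $L=(\Pi J\Pi)^{-1/2}\Pi$. This map is onto $\kappa_{z_0}^\perp$, its kernel is spanned by $\kappa_{z_0}$, and $L^\top L-\mathrm{Id}$ has finite rank. Hence $(L\kappa,Lv,R\cup\{z_0\})$ is a system.

Take $A=A_V+\tau E_{z_0}$ in the homogenized equations. Divide by $\tau$ and let $\tau\to\infty$ along a sequence on which the solutions converge. By (2), the limit solves the homogenized equations
$$\det\big(\mathrm{Id}-\mu_iL(A_V+A_t)L^\top-Lf\otimes Lv\big)=0\qquad\text{for all }i,f.$$
Lemma B.3, applied to the new system, gives the same contradiction. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of avoidance (Theorem 4.1)

Fix a random field as in Definition 3.2. The exceptional sets below are Borel sets or projections of Borel sets, so they are universally measurable.

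**Normalization.** Write $\sigma_w=e^{\Psi(w)}\rho_0$. For the PCA learners, $\Psi$ is the identity. For diffusion maps, $\Psi=\Psi_1\circ\Psi_\alpha$, where
$$\Psi_\alpha(w)=w-\alpha\log\int k_z\,e^{w(z)}\,d\rho_0(z).$$
This map is holomorphic near every real $w$ and descends to $C(K;\mathbb C)$ modulo constants. Its derivative is $\mathrm{Id}-\alpha P_w$, where $P_w$ is a Markov operator whose kernel is bounded below. Such an operator strictly contracts oscillation, so the derivative is invertible modulo constants. For all three learners, $\Psi$ is therefore locally biholomorphic modulo constants.

**Simplicity.** For $f\in\mathcal H$, let $\psi_f$ be $f$ minus its $\rho_w$-mean for the centered learner, and $\psi_f=f$ otherwise. The derivative of $S$ in direction $h$ has bilinear form
$$(f,g)\longmapsto\int(\Psi'(w)h)\,\psi_f\psi_g\,d\sigma_w.\tag{6}$$
Consider an eigenspace with eigenvalue $\lambda>0$ that contains orthonormal vectors $f,g$. On it, $\int\psi_f\psi_g\,d\sigma_w=\lambda\langle f,g\rangle$. The constants and the functions $\Psi'(w)h_j$ have dense span.

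If (6) were a multiple of the inner product on this eigenspace for every $h_j$, we would get $\psi_f\psi_g=0$ and $\psi_f^2=\psi_g^2$ on $K$. This forces $\psi_f=0$, contradicting $\lambda>0$. So some $h_j$ splits the eigenvalue at first order.

Now fix $j$ and a block of at least two consecutive indices. Consider the $w$ for which exactly this block forms a multiple eigenvalue and $h_j$ splits it at first order. By first-order perturbation theory (Kato, 1976), this set meets each line parallel to $h_j$ in a discrete set. It has probability zero. There are countably many such sets, so all positive eigenvalues are almost surely simple.

**A good slice.** Fix $N$ indices. Take $w$ at which their eigenvalues are simple, and suppose that $v\in\mathcal V$ is orthogonal to their eigenvectors. Near $(w,v)$ in $C(K;\mathbb C)^2$, define the holomorphic map
$$G_i(w',v')=\int v'(z)\,\langle\phi_i(A_{\sigma_{w'}}),\kappa_z\rangle\,d\sigma_{w'}(z).$$
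For $v'\in\mathcal H$, equation (1) gives $G_i=\mu_i^{-1}\langle v',\phi_i\rangle$.

Since $\sigma_w$ has full support, the operators $\int h_j(z)E_z\,d\sigma_w$ have dense span in $\mathcal B$. Proposition B.1 and Lemma A.1 give $b_1,\dots,b_N\in C(K)$ such that $F$ has an isolated zero at $t=0$ along the measures $(1+\sum_at_ab_a)\sigma_w$.

Lift the germ $\Psi(w)+\log(1+\sum_at_ab_a)$ through $\Psi$ modulo constants. Rescaling a measure does not change its eigenvectors, so $w$ is a zero of full codimension of $G(\cdot,v)$. A second application of Lemma A.1 gives real combinations $g_1,\dots,g_N$ of some $h_1,\dots,h_n$ such that
$$t\longmapsto G\Big(w+\sum_at_ag_a,\ v\Big)$$
has an isolated zero at $0\in\mathbb C^N$. In particular, the $g_a$ are linearly independent.

**The null set.** Choose a small sphere $|t|=\delta$ on which this map has no zero. For $(w',v')$ in a product neighborhood $U_1\times U_2$ of $(w,v)$, the map $t\mapsto G(w'+\sum_at_ag_a,v')$ still has none there. By Lemma A.2, its zeros with $|t|<\delta$ lie on countably many holomorphic graphs $t=\theta(w',v')$. Shrink $U_1$ so that two of its points can differ by $\sum_at_ag_a$ only when $|t|<\delta$.

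Let $\mathcal N$ be the set of real $w'\in U_1$ such that $G(w',v')=0$ for some $v'\in\mathcal V\cap U_2$. For each real $w'\in U_1$, the set
$$\Big\{t\in\mathbb R^N:\ w'+\sum_at_ag_a\in\mathcal N\Big\}$$
is covered by countably many locally Lipschitz images of subsets of $\mathcal V$. It has Hausdorff dimension less than $N$, and hence Lebesgue measure zero.

By Fubini's theorem, $\mathcal N$ is null on every translate of $\operatorname{span}_{\mathbb R}(h_1,\dots,h_n)$. Conditioning on $(\xi_j)_{j>n}$ gives $\mathbb P(W\in\mathcal N)=0$. By separability, countably many such neighborhoods cover all offending pairs $(w,v)$. There are also only countably many choices of indices. ∎

### C.2 Proof of injectivity (Theorem 4.2)

For the PCA learners, take $\mathcal V=\{k_x-k_y:x\ne y\}$. It is $\sigma$-compact and omits zero by strict positive definiteness. It is a Lipschitz image in $C(K)$ of a subset of $K\times K$. A collision makes an element of $\mathcal V$ orthogonal to $|I|$ eigenvectors, which Theorem 4.1 excludes.

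For diffusion maps, take $\mathcal V=\{k_x-sk_y:x\ne y,\ s>0\}$. Its dimension is at most $\dim_H(K\times K)+1$. At a collision, the element with $s=f_0(x)/f_0(y)$ is orthogonal to the $|I|+1$ eigenvectors indexed by $I\cup\{0\}$. Theorem 4.1 again applies.

For the second statement, hold $x$ fixed in these sets. Their dimensions are then at most $\dim_HK$ and $\dim_HK+1$, respectively. So each $x$ almost surely has a singleton fiber. Fubini's theorem exchanges the quantifiers. ∎

### C.3 Proof of the smooth and finite-sample guarantees (Theorem 4.3)

Since $k$ is $C^2$, the map $x\mapsto k_x$ is $C^1$ into $\mathcal H$, and $\mathcal H$ embeds continuously in $C^1(K)$ (Steinwart and Christmann, 2008, Section 4.3). The derivatives $\partial_\eta k_x$ belong to $\mathcal H_*$. As elements of $C(K)$, they are Lipschitz in $(x,\eta)$ on the unit tangent bundle, which has dimension $2d-1$.

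For the PCA learners, apply Theorem 4.1 to these derivatives. For diffusion maps, apply it to the nonzero vectors $\partial_\eta k_x-sk_x$ with $s\in\mathbb R$, a family of dimension at most $2d$. If $\partial_\eta\Phi_I(x)=0$, the vector with $s=\partial_\eta f_0(x)/f_0(x)$ is orthogonal to $|I|+1$ eigenvectors. In all cases, $|I|\ge2d$ gives an immersion. Theorem 4.2 and compactness then give the embedding.

Integration of a continuous Banach-valued function on $K$ is continuous from weak convergence of positive measures to norm convergence. Thus $S$ depends continuously on $\rho$ in operator norm. For diffusion maps, apply this fact successively to $q$, $\tilde q$ and $C_\sigma$. Simple eigenvectors, with suitable signs, then vary continuously in $\mathcal H$, so $\Phi_I$ varies continuously in $C^1$.

A $C^1$ embedding of $K$ is bi-Lipschitz, and all maps in a small $C^1$ neighborhood share common bi-Lipschitz constants. The desired inequalities therefore hold on a weak neighborhood of the population measure. This neighborhood contains one defined by finitely many bounded continuous test functions. Hoeffding's inequality gives the stated probability under either sampling scheme. ∎

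### C.4 Proof of optimality (Theorem 4.4)

Let $n=2d$ for uncentered PCA and $n=2d+1$ otherwise. Let $\nu$ be uniform on the first $n$ standard basis vectors $a_1,\dots,a_n$ of $\mathbb R^{2d+1}$. Applied to $\nu$, the learner has exactly $2d$ coordinates with positive eigenvalue. Denote the resulting map on $\mathbb R^{2d+1}$ by $\Phi^\nu$.

The map $x\mapsto(k(x,a_j))_{j\le n}$ is a submersion at $0$, because its gradients there are nonzero multiples of the $a_j$. We obtain $\Phi^\nu$ by composing it with a further submersion. For the three learners, this is respectively a linear isomorphism, a surjective linear map, and a radial projection onto an affine hyperplane followed by affine coordinates.

So $\Phi^\nu$ is a submersion near $0$, with one-dimensional fibers. Choose distinct points $x,y$ near $0$ in one fiber. Choose $d$-planes at these points that $d\Phi^\nu$ maps onto complementary subspaces of $\mathbb R^{2d}$.

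Embed the given manifold in $\mathbb R^{2d+1}$ by Whitney's theorem. After an ambient diffeomorphism, its image $K$ contains $a_1,\dots,a_n,x,y$ and has the chosen tangent planes at $x$ and $y$. Then $(x,y)$ is a nondegenerate zero of
$$K\times K\to\mathbb R^{2d},\qquad(x',y')\mapsto\Phi^\nu(x')-\Phi^\nu(y').$$

The $2d$ eigenvalues in question are separated from the rest of the spectrum. By the continuity established in C.3, for $\rho$ weakly close to $\nu$ the first $2d$ coordinates are $C^1$-close to $\Phi^\nu$ after a change of basis. The nondegenerate zero persists, and stays off the diagonal. Smooth positive densities on $K$ approximate $\nu$ weakly, so this happens on a nonempty open set of $w$. ∎

### C.5 Proof of the alignment corollary (Corollary 4.5)

The conditional expectation operator $P$ of the pair is the diffusion operator with $\alpha=0$. In $L^2$ of the marginal law, the objective equals
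$$2N-2\sum_{a=1}^N\langle g_a,Pg_a\rangle,$$
and the $g_a$ are orthonormal and orthogonal to constants. For almost every $w$, the positive eigenvalues of $P$ are simple. Ky Fan's maximum principle then shows that the components of every minimizer span its first $N$ nonconstant eigenfunctions. Hence $g$ agrees almost everywhere with an invertible linear image of $\Phi_{\{1,\dots,N\}}$. By Theorem 4.2, this is a continuous injection of the compact space $K$. ∎
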